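# Optimal Encirclement Shapes for Target Estimation with Noisy Range Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two guardians flying on opposite sides of a common center can estimate a moving target from the difference of their squared ranges, provided that their baseline keeps turning. This paper asks which encirclement shape gives the smallest error under root-mean-square bounds on its radius and speed. The model is continuous in time, and the target has isotropic white acceleration. When the speed exceeds a threshold relative to the radius and the filter bandwidth, a uniform rotation exactly minimizes the long-run position error of the Kalman filter among all bounded shapes. In 3D the guardians then fly two parallel circles, and every other periodic shape, including the "vibrating string", is strictly worse. In dimension $n$, the optimal frequencies become proportional to the zeros of the $n$th Hermite polynomial as the speed grows. The threshold is proved finite but is not computed. Below it, a uniform rotation is optimal up to a factor depending only on $n$. For the exponentially weighted excitation matrix, the design problem is solved in closed form at every speed.

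## 1. Introduction

Liu, Yuan, Nguyen, Meng and Xie [1] showed how two aerial guardians can localize and encircle a non-cooperative target from noisy ranges. The guardians move in anti-synchronization (AS), at offsets $\mp\zeta$ from a common center. The difference of their squared ranges measures the target position along $\zeta$, so a Kalman filter applies. To excite all three directions, [1] combines a horizontal circle with a vertical oscillation, called a vibrating string. The analysis there needs only persistent excitation (PE), which leaves the shape largely free. It is natural to ask which shape is best, and whether the string should vibrate at all.

Observability criteria such as [2] determine when a motion makes estimation possible, but do not rank the motions that do. Optimal sensor placement [3] concerns several simultaneous measurements, whereas two guardians must collect the directions one after another. Le Ny, Feron and Dahleh [4] gave a convex lower bound for continuous-time sensor scheduling and showed that arbitrarily fast switching approaches it. That bound depends on a shape only through the mean of $\zeta\zeta^\top$, so it does not see the speed limit. Periodic approximation of optimal schedules and sensor paths is studied in [5,6], and numerical optimization of constrained sensor trajectories in [7]. These works do not identify a global minimizer for a baseline of finite speed. This paper makes three contributions to that problem.

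Firstly, the mean trace of the inverse excitation matrix is minimized exactly, for every dimension, radius, speed and forgetting rate (Theorem 1). In 3D, an optimal baseline sweeps a cone whose angle is given in closed form.

Secondly, for a target with isotropic white acceleration and a speed above a threshold, a uniform rotation is proved to be an exact global minimizer of the Kalman error (Theorem 2). No competing shape, periodic or not, does better, and no other periodic shape does as well. In 3D the minimizer is again a cone, so the vertical offset should be constant.

Finally, the optimal Kalman error is determined up to a dimensional factor at all speeds (Theorem 3).

The proofs use the dissipativity method for average-cost optimality [8] and a graded Lyapunov construction borrowed from hypocoercivity [9]. They also use Stieltjes' relations for zeros of orthogonal polynomials [10, §6.7] and the rank-one commutator familiar from Calogero–Moser systems [11,12].

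Section 2 states the model and the problem. Section 3 constructs the optimal shapes and proves their optimality. Section 4 compares them with the vibrating string, and Section 5 concludes.

*Notations:* The Euclidean or Frobenius norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The symmetric and antisymmetric parts of a matrix $f$ are $f_s$ and $f_a$, and $[A,B]=AB-BA$. The vector of ones is $\mathbf 1$. The long-run mean of a scalar function is $\overline\phi=\limsup_{T\to\infty}T^{-1}\int_0^T\phi$. For matrices, the bar is used only when the limit exists. The letter $c$ denotes positive constants that may change.

## 2. System Model and Problem Formulation

### 2.1 System Model

We use the continuous-time version of the model in [1], in dimension $n\ge2$. The target position is $\bar p\in\mathbb R^n$. The guardians are at $p_1$ and $p_2$, with $p_2-p_1=2\zeta(t)$ for a preset *encirclement shape* $\zeta$. Each guardian measures $|p_i-\bar p|^2$ with additive noise.

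**Assumption 1.** The target acceleration is white noise of intensity $qI$. The two measurement noises are white with intensity $\sigma$. The three noises and the initial state are mutually independent, and $q,\sigma>0$.

Subtracting the two measurements gives an observation of $2\zeta^\top\bar p$ with noise intensity $\sigma/2$. The Kalman filter based on this observation has error covariance

$$
\dot P=AP+PA^\top+qBB^\top-\frac8\sigma PC^\top CP,\qquad P(0)\succ0, \tag{1}
$$

where

$$
A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},\qquad C=[\zeta^\top\ \ 0].
$$

The motion of the guardians' midpoint does not enter (1). Let $X$ be the position block of $P$.

To measure PE without a target model, fix a forgetting rate $\lambda>0$ and define the *excitation matrix* by

$$
\dot S=\zeta\zeta^\top-\lambda S,\qquad S(0)\succ0. \tag{2}
$$

This is the exponentially weighted version of the matrix in [1, Assumption 1].

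**Definition 1.** A *shape* is a bounded, locally absolutely continuous function $\zeta:[0,\infty)\to\mathbb R^n$ with locally square-integrable derivative. Given $r,v>0$, it is *admissible* if $\overline{|\zeta|^2}\le r^2$ and $\overline{|\dot\zeta|^2}\le v^2$.

**Definition 2.** A *uniform rotation* is a shape $\zeta(t)=e^{\Omega t}z$ with $\Omega^\top=-\Omega$. For $n=3$ and $\Omega z\ne0$, it is a *cone*: in suitable orthonormal coordinates,

$$
\zeta(t)=r_h\,[\sin\omega t,\ \cos\omega t,\ h]^\top,\qquad h\ \text{constant}. \tag{3}
$$

### 2.2 Problem formulation

**Problem 1.** Among admissible shapes, minimize the excitation cost $\mathcal D(\zeta)=\overline{\operatorname{tr}S^{-1}}$, or the estimation error $\mathcal E(\zeta)=\overline{\operatorname{tr}X}$.

A uniform rotation has constant radius and speed. If it solves Problem 1, it is therefore also optimal under the pointwise bounds $|\zeta|\le r$ and $|\dot\zeta|\le v$.

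Define the filter bandwidth, the reference error and the speed ratio by

$$
\omega_0=\Big(\frac{8qr^2}{n\sigma}\Big)^{1/4},\qquad
\mathcal E_0=\frac{\sqrt2\,nq}{\omega_0^3},\qquad
\nu=\frac{v}{r\omega_0}. \tag{4}
$$

Here $\mathcal E_0$ is the steady error obtained by replacing $\zeta\zeta^\top$ with $r^2I/n$. It is the fast-switching bound of [4] for this model.

## 3. Shape Design and Optimality

### 3.1 Excitation-Optimal Shape

**Theorem 1.** *For all $n\ge2$ and $r,v,\lambda>0$,*

$$
\min_{\zeta\ \mathrm{admissible}}\mathcal D(\zeta)=\frac{\lambda n^2}{r^2}+\frac{\lambda^3n^2(n-1)^2}{4v^2}. \tag{5}
$$

*The minimum is attained by a uniform rotation. For $n=3$, it is attained by the cone (3) with*

$$
h^2=\frac12\Big(1+\frac{\lambda^2r^2}{v^2}\Big),\qquad r_h=\frac r{\sqrt{1+h^2}},\qquad \omega=\frac v{r_h}.
$$

**Proof.** By rescaling time and $S$, assume $\lambda=1$. Put $\Gamma=S^{-1}$ and $\alpha=\zeta^\top\Gamma\zeta$. From (2),

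$$
\tfrac d{dt}\operatorname{tr}\Gamma=\operatorname{tr}\Gamma-|\Gamma\zeta|^2,\qquad
\tfrac d{dt}\log\det\Gamma=n-\alpha,\qquad
\dot\alpha=2\dot\zeta^\top\Gamma\zeta+\alpha-\alpha^2.
$$

Let $a=n/r^2$, $b=n(n-1)/(2v^2)$ and

$$
V=\operatorname{tr}\Gamma-\big(2a+(2n-1)b\big)\log\det\Gamma+b\alpha-ab|\zeta|^2.
$$

The three identities give

$$
\operatorname{tr}\Gamma+a^2|\zeta|^2+b^2|\dot\zeta|^2
=2an+bn(n-1)+|\Gamma\zeta-a\zeta-b\dot\zeta|^2+b(\alpha-n)^2+\dot V. \tag{6}
$$

Since $\zeta$ is bounded, $V$ is bounded below. Averaging (6) gives the lower bound in (5).

For attainment, let $0<\gamma_1<\dots<\gamma_n$ maximize

$$
\sum_{i<j}\log(\gamma_j-\gamma_i)+b^{-1}\sum_i(a\log\gamma_i-\gamma_i).
$$

A maximizer exists because this function tends to $-\infty$ at the boundary and at infinity. (The $\gamma_i$ are scaled Laguerre zeros.) Stationarity gives

$$
b\sum_{j\ne i}\frac{\gamma_i}{\gamma_i-\gamma_j}=\gamma_i-a.
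$$

Set $z_i=\gamma_i^{-1/2}$, $S_0=\operatorname{diag}(z_i^2)$, $\Omega_{ii}=0$, and $\Omega_{ij}=z_iz_j/(z_j^2-z_i^2)$ for $i\ne j$. Then

$$
[\Omega,S_0]+S_0=zz^\top,\qquad S_0^{-1}z=az+b\Omega z,\qquad z^\top S_0^{-1}z=n. \tag{7}
$$

Pairing the second equation with $z$ gives $|z|=r$. Pairing it with $\Omega z$ gives

$$
b|\Omega z|^2=\sum_{i\ne j}\frac{\gamma_i}{\gamma_i-\gamma_j}=\frac{n(n-1)}2,
$$

so $|\Omega z|=v$. For $\zeta=e^{\Omega t}z$, every solution of (2) approaches $e^{\Omega t}S_0e^{-\Omega t}$. Along this solution, the last three terms of (6) vanish. This proves (5).

For $n=3$, let $e$ be the unit rotation axis. The first equation in (7) gives $(I+\Omega)S_0e=(e^\top z)z$, so $e^\top z\ne0$. Pairing the second equation with $S_0e$ yields

$$
1=ar_h^2h^2+r_h^2\,\frac{a-b\omega^2}{1+\omega^2}.
$$

Since $ar_h^2(1+h^2)=br_h^2\omega^2=3$, this reduces to $ar_h^2h^2=1+\omega^{-2}$. Equivalently, $2h^2=1+r^2/v^2$. ∎

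### 3.2 Error Dynamics of the Kalman Filter

Multiply time by $\omega_0/\sqrt2$, the shape by $\sqrt n/r$, and the target position by $\sqrt{n/\mathcal E_0}$. Any instance of the estimation problem then becomes

$$
q=2,\qquad\sigma=4,\qquad r^2=n,\qquad v=\sqrt{2n}\,\nu.
$$

Instances with equal $\nu$ are thus equivalent. In the proofs we fix $q=2$ and $\sigma=4$, and leave $r$ and $v$ free.

Write

$$
P^{-1}=\begin{bmatrix}E&-F\\-F^\top&G\end{bmatrix},\qquad
J=X^{-1}=E-FG^{-1}F^\top.
$$

Equation (1) gives

$$
\begin{aligned}
\dot E&=2\zeta\zeta^\top-2FF^\top, & \dot F&=E-2FG,\\
\dot G&=F+F^\top-2G^2, & \dot J&=2\zeta\zeta^\top-FG^{-1}J-JG^{-1}F^\top.
\end{aligned} \tag{8}
$$

For any smooth curve $\phi$ in $\mathbb R^n$ and $\varphi=(\phi,\dot\phi)$, completing a square gives

$$
\tfrac d{dt}\big(\varphi^\top P^{-1}\varphi\big)\le\tfrac12|\ddot\phi|^2+2(\zeta^\top\phi)^2. \tag{9}
$$

Steering $\varphi$ from zero to an arbitrary unit vector in unit time shows that $P^{-1}$ is bounded for each shape.

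Put $m=J-I$, $f=F-I$, $g=G-I$ and $y=(f,g)$. For small $y$ and arbitrary $m$,

$$
\dot f=m-2f_a-3g+O(|y|^2),\qquad \dot g=2f_s-4g+O(|y|^2), \tag{10}
$$

where the remainders depend only on $y$. Define

$$
\kappa(y)=\tfrac15f_s-\tfrac14g,\qquad
Q(y)=\tfrac74|f_a|^2+\tfrac{71}{100}|f_s|^2-\tfrac{541}{260}\langle f_s,g\rangle+\tfrac{395}{208}|g|^2.
$$

The form $Q$ is positive definite, since $(541/260)^2<4\cdot\frac{71}{100}\cdot\frac{395}{208}$. Its coefficients are chosen to produce a cancellation in Step 2 of Lemma 3.

**Lemma 1.** *There is a smooth function $\mathcal L(m,y)$ on $\{J\succ0,\ G\succ0\}$, invariant under orthogonal conjugation, with the following properties.*

*(a) For every shape, $\operatorname{tr}X-n+\frac34(|\zeta|^2-n)-\mathcal L$ is the derivative of a bounded function of time.*

*(b) $\mathcal L\ge c\big(\min\{1,|m|^2\}+|y|^2\big)$.*

*(c) Near zero, $\mathcal L=|m+\kappa(y)|^2+Q(y)-\operatorname{tr}m^3+O(|y|^3+|m|^4)$.*

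**Proof.** Taking traces in (8) gives

$$
\operatorname{tr}X-n+\tfrac34(|\zeta|^2-n)+\tfrac d{dt}\operatorname{tr}\big(F-\tfrac38E-\tfrac34G\big)=\mathcal L_1,
$$

where

$$
\mathcal L_1=\operatorname{tr}(m^2J^{-1})+\tfrac34|f|^2-2\langle f,g\rangle+\tfrac32|g|^2+\operatorname{tr}\big((f-g)G^{-1}(f-g)^\top\big).
$$

In particular, $\mathcal L_1\ge |m|^2/(1+|m|)+c|y|^2$. Its quadratic part is $|m|^2+Q_0(y)$, where $Q_0=\frac74|f|^2-4\langle f,g\rangle+\frac52|g|^2$ is positive definite.

Let

$$
T(y)=\tfrac15|f_s|^2-\tfrac12\langle f_s,g\rangle+\tfrac{53}{208}|g|^2.
$$

By (10),

$$
|m|^2+Q_0+\dot T=|m+\kappa|^2+Q+O(|y|^3).
$$

For small $\eta>0$, choose a smooth radial cutoff $\chi(y)\in[0,1]$ that equals one near zero, vanishes for $|y|\ge\eta$, and satisfies $|y||\nabla\chi|\le\eta$. A slowly varying function of $\log|y|$ has these properties. Set $\mathcal L=\mathcal L_1+\frac d{dt}(\chi T)$. Then (a) and (c) hold.

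For (b), there are three cases.

- If $|y|\ge\eta$, then $\mathcal L=\mathcal L_1$.
- If $|y|\le\eta$ and $|m|\ge\sqrt\eta$, the added term is $O(\eta|m|)$. For small $\eta$, it is at most half of $|m|^2/(1+|m|)$ in absolute value.
- If $|y|\le\eta$ and $|m|\le\sqrt\eta$, then
$$
\mathcal L=(1-\chi)(|m|^2+Q_0)+\chi(|m+\kappa|^2+Q)+O(\sqrt\eta)(|m|^2+|y|^2),
$$
and both quadratic forms are positive definite.

Fixing a sufficiently small $\eta$ proves (b). ∎

Now introduce a small parameter $\epsilon>0$. From here on, $m,f,g$ denote the *scaled* deviations:

$$
J=I+\epsilon m,\qquad F=I+\epsilon f,\qquad G=I+\epsilon g.
$$

A prime denotes differentiation in the fast time $s=2t/\epsilon$. With $N=m+\kappa(y)$, the state $x=(N,\zeta,y)$ and the input $u$ satisfy

$$
\begin{aligned}
N'&=\zeta\zeta^\top-I-\epsilon Z(N,y)+O(\epsilon^2),\\
\zeta'&=u,\\
y'&=\tfrac\epsilon2D(N,y)+O(\epsilon^2|y|^2),
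\end{aligned} \tag{11}
$$

where

$$
Z=\tfrac9{10}N+\tfrac{107}{100}f_s-\tfrac{39}{40}g,\qquad
D=\big(N-\kappa-2f_a-3g,\ \ 2f_s-4g\big).
$$

The linear map $D(0,\cdot)$ is invertible. Define the running cost

$$
\begin{aligned}
\ell_\epsilon&=|u|^2+\epsilon^{-2}\mathcal L(\epsilon m,\epsilon y)\\
&=|u|^2+|N|^2+Q(y)-\epsilon\operatorname{tr}(N-\kappa)^3+\epsilon Q_3(y)+O(\epsilon^2),
\end{aligned} \tag{12}
$$

where $Q_3$ is a cubic form. On bounded sets of states, (11) and (12) are smooth up to $\epsilon=0$, and their expansions may be differentiated. By Lemma 1(a), every shape satisfies

$$
\overline{\operatorname{tr}X+\tfrac34|\zeta|^2+\tfrac14\epsilon^4|\dot\zeta|^2}
=\tfrac74n+\epsilon^2\,\overline{\ell_\epsilon}. \tag{13}
$$

An orthogonal matrix acts on vectors by multiplication and on matrices by conjugation. This action preserves (11) and (12). A solution is called *rigid* if $x(s)=e^{\Omega s}\cdot x(0)$ for some antisymmetric $\Omega$. The shape of a rigid solution is a uniform rotation.

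### 3.3 Optimality Analysis

We first solve the problem at $\epsilon=0$, with a strict dissipation inequality. We then correct that inequality so that it is exact for small $\epsilon>0$ on a bounded set. Finally, we show that leaving the set is never profitable.

Let $\theta_1<\dots<\theta_n$ be the zeros of the Hermite polynomial $H_n$. The equation $H_n''-2\theta H_n'+2nH_n=0$ gives

$$
\sum_{j\ne i}\frac1{\theta_i-\theta_j}=\theta_i,\qquad \sum_i\theta_i^2=\frac{n(n-1)}2.
$$

Put $N_*=\operatorname{diag}(\theta_i)$, and let $\Omega_*$ have zero diagonal and off-diagonal entries $(\theta_j-\theta_i)^{-1}$. Then

$$
[\Omega_*,N_*]=\mathbf 1\mathbf 1^\top-I,\qquad \Omega_*\mathbf 1=-N_*\mathbf 1. \tag{14}
$$

Thus $e^{\Omega_*s}\cdot(N_*,\mathbf 1,0)$ is a rigid solution at $\epsilon=0$, with $u=-N\zeta$. Let $\mathcal O$ be the set of orthogonal images of $(N_*,\mathbf 1)$.

By (14), every complex unit eigenvector $e$ of $\Omega_*$ satisfies $|e^*\mathbf 1|=1$. The eigenvalues of $\Omega_*$ are therefore simple.

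**Lemma 2.** *Let $w=u+N\zeta$ and*

$$
V_0=\zeta^\top N\zeta+\tfrac13\operatorname{tr}N^3-(2n-1)\operatorname{tr}N.
$$

*For each $L$, there are $c>0$ and an invariant polynomial $V_1(N,\zeta)$, vanishing with its gradient on $\mathcal O$, such that the following holds at $\epsilon=0$. For $|x|\le L$ and all $u$, we have $|V_1|\le1$ and*

$$
\ell_0+V_0'+V_1'\ge n(n-1)+c\big(|w|^2+\operatorname{dist}((N,\zeta),\mathcal O)^2+|y|^2\big). \tag{15}
$$

*Moreover, the eigenvalues of $\Omega_*$ are $\mathrm i\theta_1,\dots,\mathrm i\theta_n$.*

**Proof.** Direct differentiation gives

$$
\ell_0+V_0'=n(n-1)+|w|^2+(|\zeta|^2-n)^2+Q(y). \tag{16}
$$

The moments $\mu_k=\zeta^\top N^k\zeta$ satisfy

$$
\mu_k'=2w^\top N^k\zeta-2\mu_{k+1}+\sum_{i+j=k-1}\mu_i\mu_j-k\mu_{k-1}. \tag{17}
$$

They are constant along the rigid solution above. Hence, on $|x|\le L$, the deviations $e_k=\mu_k-\sum_i\theta_i^k$ satisfy

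$$
e_k'=-2e_{k+1}+O\Big(|w|+\sum_{i<k}|e_i|\Big). \tag{18}
$$

The $e_k$ are the moments of a signed measure with at most $2n$ atoms. It follows that $e_0,\dots,e_{2n-1}$ vanish together exactly on $\mathcal O$. On $\mathcal O$, their Jacobian with respect to the eigenvalues of $N$ and the squared components of $\zeta$ in its eigenbasis is an invertible confluent Vandermonde matrix. By compactness, $\sum_{k<2n}|e_k|$ is comparable to the distance from $\mathcal O$. In particular, $e_{2n}=O(\sum_{k<2n}|e_k|)$.

For small $\delta>0$, set

$$
\gamma_k=\delta^{\sqrt k},\qquad
V_1=-\sum_{k=1}^{2n-1}\gamma_ke_{k-1}e_k,\qquad
\Sigma=|w|^2+\sum_{k=0}^{2n-1}\gamma_ke_k^2.
$$

By (18), $V_1'$ equals $2\sum_{k=1}^{2n-1}\gamma_ke_k^2$ plus terms bounded by constant multiples of

$$
\gamma_k|e_k|\Big(|w|+\sum_{i<k}|e_i|\Big)
\quad\text{and}\quad
\gamma_k|e_{k-1}|\Big(|w|+\sum_{i\le\min(k+1,\,2n-1)}|e_i|\Big).
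$$

As $\delta\to0$, both $\gamma_k/\gamma_{k-1}$ and $\gamma_k^2/(\gamma_{k-1}\gamma_{k+1})$ tend to zero. Each of these terms is therefore $o(1)\Sigma$, uniformly. Since $e_0=|\zeta|^2-n$, adding $V_1'$ to (16) proves (15) for small $\delta$. Also $|V_1|\le1$ for small $\delta$.

For the last statement, put $\tau_k=\mathbf 1^\top\Omega_*^k\mathbf 1$. Since $|e^*\mathbf 1|=1$ for each unit eigenvector, $\tau_k=\operatorname{tr}\Omega_*^k$. Evaluating $\mathbf 1^\top[\Omega_*^k,N_*]\mathbf 1$ by each of the two identities in (14) gives

$$
-2\tau_{k+1}=\sum_{i+j=k-1}\tau_i\tau_j-k\tau_{k-1}.
$$

Comparison with (17) along the rigid solution shows inductively that $\tau_k=\sum_j(\mathrm i\theta_j)^k$ for all $k$. ∎

**Lemma 3.** *Fix $L$ such that $\{|x|<L\}$ contains $\mathcal O\times\{0\}$. For small $\epsilon\ge0$, there is a rigid solution whose initial state and generator depend smoothly on $\epsilon$ and equal $(N_*,\mathbf 1,0)$ and $\Omega_*$ at $\epsilon=0$. Let $\ell_\epsilon^*$ be its constant running cost. There is a smooth invariant function $V_\epsilon$ such that*

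$$
\ell_\epsilon+V_\epsilon'\ge\ell_\epsilon^*\qquad(|x|\le L,\ u\in\mathbb R^n), \tag{19}
$$

*with equality only at orthogonal images of the state and input of that solution. Moreover,*

$$
V_\epsilon=V_0+V_1+\langle\Xi,y\rangle+O(\epsilon),
$$

*where $\Xi$ does not depend on $L$.*

**Proof.** *Step 1: construction of the rigid solution.* Near $\mathcal O$, write uniquely

$$
N=U\operatorname{diag}(\vartheta)U^\top,\qquad \zeta=Uz,
$$

with $U$ orthogonal, $\vartheta$ increasing and all $z_i>0$. Put $\tilde y=U^\top yU$, $\tilde u=U^\top u$ and $\xi=(\vartheta,z,\tilde y)$. The off-diagonal part of the $N$-equation determines $\Omega=U^\top U'$ as a smooth function of $(\epsilon,\xi)$. At $\epsilon=0$, its entries are $z_iz_j/(\vartheta_j-\vartheta_i)$. The remaining equations are $\xi'=\Phi$, where

$$
\begin{aligned}
\Phi_{\vartheta,i}&=z_i^2-1+O(\epsilon),\\
\Phi_z&=\tilde u-\Omega z,\\
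\Phi_y&=-[\Omega,\tilde y]+\tfrac\epsilon2D(\operatorname{diag}\vartheta,\tilde y)+O(\epsilon^2).
\end{aligned}
$$

Each zero of $\Phi$ gives a rigid solution. Call $(\xi,\tilde u)=(\theta,\mathbf 1,0,-\theta)$ the base point.

Let $\Pi$ be the orthogonal projection onto the matrices commuting with $\Omega$. It equals the time average under conjugation by $e^{\Omega s}$. It is smooth near $\Omega_*$, because the eigenvalues are simple. Since $\Pi[\Omega,\cdot]=0$, the function

$$
\Psi=(I-\Pi)\Phi_y+\epsilon^{-1}\Pi\Phi_y
$$

extends smoothly to $\epsilon=0$, where it equals $-[\Omega,\tilde y]+\frac12\Pi D$.

Put $\Lambda=\nabla_NV_0=\zeta\zeta^\top+N^2-(2n-1)I$. Along the limiting rigid solution, $\Lambda'=-2N$. Hence $\Pi N_*=0$ at the base point, and $(\Phi_\vartheta,\Phi_z,\Psi)$ vanishes there. Its derivative with respect to $(z,\tilde u,\tilde y)$ is block triangular and invertible. For the last block, this holds because $[\Omega_*,\cdot]$ is invertible on the range of $I-\Pi$, and $D(0,\cdot)$ is invertible on the range of $\Pi$.

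Let $R_\epsilon=\ell_\epsilon+V_0'+V_1'$, with derivatives taken along (11). By (15), the base point is an unconstrained minimum of $R_0$ with positive definite Hessian in $(\xi,\tilde u)$. The implicit function theorem therefore applies to the Lagrange equations for $R_\epsilon$ under the constraints $(\Phi_\vartheta,\Phi_z,\Psi)=0$. It gives a smooth solution $(\xi_\epsilon,\tilde u_\epsilon)$ with multipliers $O(\epsilon)$.

Rewrite these as multipliers for $\Phi$. Then $R_\epsilon+\langle\pi_\epsilon,\Phi\rangle$ is stationary at $(\xi_\epsilon,\tilde u_\epsilon)$, where

$$
\pi_\epsilon=\pi_0+O(\epsilon),\qquad \pi_0=(0,0,\Xi),
$$

and $\Xi$ is a pair of matrices commuting with $\Omega_*$. The term $\Xi$ arises from the factor $\epsilon^{-1}$ in $\Psi$.

*Step 2: both components of $\Xi$ are multiples of $I$.* Write (11) as $x'=\mathcal F_\epsilon(x,u)$, and take $U(0)=I$. Let $\psi$ be the gradient of $V_0+V_1+\langle\pi_\epsilon,\xi\rangle$ along the rigid solution. By invariance, the stationarity from Step 1 holds along the whole solution. It reads

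$$
\psi'=-\nabla_x\ell_\epsilon-(\partial_x\mathcal F_\epsilon)^\top\psi. \tag{20}
$$

Along this solution, $y=O(\epsilon)$ and $\nabla V_1=O(\epsilon)$. Consequently,

$$
\psi_N=\Lambda+O(\epsilon),\qquad \overline{\psi_y}=\Xi+O(\epsilon),\qquad
(\overline N,\overline y)=\epsilon(\hat N,\hat y)+O(\epsilon^2)
$$

for some $(\hat N,\hat y)$. Let $\Theta$ be the mean of $N^2$ at $\epsilon=0$. The mean of $\Lambda$ at $\epsilon=0$ is then $\Theta-(2n-2)I$.

Average the $N$- and $y$-components of (20), and the last equation of (11). The leading terms give

$$
\nabla\mathcal H(\hat N,\hat y)+\tfrac12D^\top\Xi=0,\qquad D(\hat N,\hat y)=0, \tag{21}
$$

where

$$
\mathcal H(N,y)=|N|^2+Q(y)-3\langle\Theta,N-\kappa(y)\rangle-\langle\Theta-(2n-2)I,\ Z(N,y)\rangle.
$$

Since $\mathcal H$ is strictly convex and $D$ is onto, (21) determines $(\hat N,\hat y,\Xi)$ uniquely. In particular, $\Xi$ is independent of $L$.

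The system splits into scalar, antisymmetric and traceless symmetric parts. The antisymmetric part has no linear term, so its solution is zero. Let $\Theta_0$ be the traceless part of $\Theta$. On traceless symmetric matrices,

$$
\mathcal H=|N|^2+Q(y)-\big\langle\Theta_0,\ \tfrac{39}{10}N+\tfrac{47}{100}f-\tfrac9{40}g\big\rangle.
$$

Its unconstrained minimizer is

$$
(N,f,g)=\big(\tfrac{39}{20},\ \tfrac{26}{21},\ \tfrac{13}{21}\big)\Theta_0. \tag{22}
$$

This point already satisfies $D=0$. The traceless part of $\Xi$ therefore vanishes, as claimed.

*Step 3: the exact inequality.* By Step 2, $\langle\Xi,\tilde y\rangle=\langle\Xi,y\rangle$. This function is defined everywhere, and its derivative along (11) is $O(\epsilon)$. Choose an invariant cutoff $\chi_1(N,\zeta)$ that equals one near $\mathcal O$ and is supported where $\xi$ is defined. Set

$$
V_\epsilon=V_0+V_1+\langle\Xi,y\rangle+\chi_1\langle\pi_\epsilon-\pi_0,\xi\rangle.
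$$

The difference $\ell_\epsilon+V_\epsilon'-R_0$ is affine in $u$, with coefficients that are $O(\epsilon)$ in $C^2$ on $|x|\le L$.

Fix a small ball about the base point on which $R_0$ is uniformly convex in $(\xi,\tilde u)$ and $\chi_1=1$. For small $\epsilon$, (15) places every minimizer of $\ell_\epsilon+V_\epsilon'$ in this ball. On the ball, this function is strictly convex and has the stationary point $(\xi_\epsilon,\tilde u_\epsilon)$. That point is thus its unique minimizer up to the orthogonal action. There $V_\epsilon'=0$, which proves (19). ∎

**Lemma 4.** *For all sufficiently small $\epsilon>0$, every shape and every $P(0)\succ0$ satisfy $\overline{\ell_\epsilon}\ge\ell_\epsilon^*$. If equality holds, some sequence of time shifts of the shape converges locally uniformly to an orthogonal image of the rigid shape in Lemma 3.*

**Proof.** Let $V_E=\epsilon^{-1}\operatorname{tr}(E-2I)$ and $\beta=|u|^2+\frac12|\zeta|^2+1$. By (8),

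$$
V_E'=|\zeta|^2-|F|^2\ge|\zeta|^2-2n-2\epsilon^2|y|^2.
$$

Together with Lemma 1(b), this gives an $L_0$ such that, for all small $\epsilon$,

$$
\ell_\epsilon+V_E'\ge n^2+\beta\qquad\text{whenever }|x|\ge L_0. \tag{23}
$$

Take $L_0$ large enough that $\{|x|<L_0\}$ contains $\mathcal O\times\{0\}$.

By (11) and Lemmas 2 and 3, there are constants $c_1,M>0$, independent of $L$, with the following property. For each $L>L_0$ and all $\epsilon$ small enough depending on $L$, we have $\ell_\epsilon^*\le n^2$ and

$$
|x'|\le c_1\beta\ \ \text{on }|x|\le L,\qquad
|V_E|+|V_\epsilon|\le M\ \ \text{on }|x|\le L_0.
$$

Fix $L=L_0+4c_1M$, and then take $\epsilon$ small.

If the trajectory eventually stays outside $\{|x|\le L_0\}$, then (23) and the boundedness of $P^{-1}$ give $\overline{\ell_\epsilon}\ge n^2+1>\ell_\epsilon^*$.

Otherwise, consider the trajectory after its first visit to that ball. Call an excursion from the ball *long* if it reaches $|x|=L$. A long excursion $[s_1,s_2]$ has $\int\beta\ge4M$. Hence (23) gives

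$$
\int_{s_1}^{s_2}(\ell_\epsilon-\ell_\epsilon^*)+V_\epsilon\big|_{s_1}^{s_2}
\ge\int_{s_1}^{s_2}\beta-2M\ge\tfrac12\int_{s_1}^{s_2}\beta.
$$

Define $\rho=\beta/2$ during long excursions, and $\rho=\ell_\epsilon+V_\epsilon'-\ell_\epsilon^*$ at other times. By (19), $\rho\ge0$. A compact time interval contains only finitely many long excursions. Thus, between any two visits to the ball,

$$
\int(\ell_\epsilon-\ell_\epsilon^*)\ge\int\rho-2M.
$$

Since there are arbitrarily late visits, $\overline{\ell_\epsilon}\ge\ell_\epsilon^*$.

If equality holds, there are intervals of length tending to infinity on which $\int\rho\to0$. During a long excursion $\rho\ge\frac12$, and a complete one contributes at least $2M$. After one time unit is removed from each end, these intervals therefore eventually meet no long excursion.

On them, $|x|\le L$ and $|u|^2\le2\rho+\text{const}$. By the Arzelà–Ascoli theorem, a subsequence of the shifted trajectories converges locally uniformly. The equality case of (19) forces the limit to have $\xi\equiv\xi_\epsilon$. The limit also satisfies the $N$-equation, so $U'=U\Omega$ with the constant generator of Lemma 3. ∎

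**Theorem 2.** *Under Assumption 1, for each $n\ge2$ there is a finite $\nu_n$ such that the following statements hold whenever $\nu\ge\nu_n$, for every $P(0)\succ0$.*

*(a) A uniform rotation $\zeta_*$ with $|\zeta_*|=r$ and $|\dot\zeta_*|=v$ minimizes $\mathcal E$ over all admissible shapes.*

*(b) Every periodic minimizer is the image of $\zeta_*$ under a constant orthogonal map.*

*(c) As $\nu\to\infty$,*

$$
\min\mathcal E=\mathcal E_0\Big(1+\frac{(n-1)^2}{2\nu^2}+O(\nu^{-3})\Big), \tag{24}
$$

*and the generator of $\zeta_*$ has the eigenvalues*

$$
\mathrm i\,\frac vr\sqrt{\frac2{n-1}}\,\big(\theta_k+O(\nu^{-1})\big),\qquad k=1,\dots,n.
$$

*(d) For $n=3$, the shape $\zeta_*$ is the cone (3) with*

$$
h^2=\frac12+\frac{26}{21\nu^2}+O(\nu^{-3}).
$$

**Proof.** Let $r_\epsilon$, $v_\epsilon$ and $\mathcal E^*_\epsilon$ be the radius, speed and value of $\operatorname{tr}X$ of the rigid solution. By (13) and Lemma 4, every shape satisfies

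$$
\mathcal E(\zeta)+\tfrac34\overline{|\zeta|^2}+\tfrac14\epsilon^4\,\overline{|\dot\zeta|^2}
\ \ge\ \mathcal E^*_\epsilon+\tfrac34r_\epsilon^2+\tfrac14\epsilon^4v_\epsilon^2.
$$

Thus every shape admissible for $(r_\epsilon,v_\epsilon)$ has $\mathcal E\ge\mathcal E^*_\epsilon$.

The rigid shape $e^{\Omega t}z$ attains this value from every $P(0)\succ0$. Indeed, in the rotating frame the system is time-invariant and controllable, with state matrix $A-\operatorname{diag}(\Omega,\Omega)$. Its eigenvectors are $(e,0)$, where $e$ is an eigenvector of $\Omega$. By (14) and continuity, $z^\top e\ne0$, so the system is observable. The Riccati solution therefore converges to the unique positive definite equilibrium, which is the rigid solution.

Any minimizer gives equality in Lemma 4. A limit of time shifts of a periodic shape is itself a time shift of that shape. This proves (a) and (b) for the budgets $(r_\epsilon,v_\epsilon)$.

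Along the rigid solution $y=O(\epsilon)$, so (8) gives $r_\epsilon^2=|F|^2=n+O(\epsilon^2)$. Both $|u|^2$ and $|N|^2$ equal $n(n-1)/2+O(\epsilon)$. Since $v_\epsilon=2|u|/\epsilon$,

$$
\nu=\frac{\sqrt{n-1}}\epsilon\,\big(1+O(\epsilon)\big).
$$

This continuous function of $\epsilon$ takes every sufficiently large value. Instances with equal $\nu$ are equivalent, so (a) and (b) hold for all $\nu\ge\nu_n$.

Next, (4) gives

$$
\mathcal E_0=n(r_\epsilon^2/n)^{-3/4}=n-\tfrac34(r_\epsilon^2-n)+O(\epsilon^4).
$$

By Lemma 1, $\mathcal E^*_\epsilon=\mathcal E_0+\epsilon^2n(n-1)/2+O(\epsilon^3)$, which is (24). The eigenvalues follow from Lemmas 2 and 3.

Finally, let $n=3$, and let $e$ be the axis of the limiting cone. Its angular rate is $\sqrt{3/2}$, and its horizontal radius is $\sqrt2$. Since $N'=\zeta\zeta^\top-I$ and $\overline N=0$, we obtain $|Ne|^2=4/3$. Also $\operatorname{tr}N^2=3$, so $\Theta_0=\frac12(ee^\top-\frac13I)$. By (8),

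$$
\overline{\zeta\zeta^\top}=\overline{FF^\top}=I+2\epsilon^2\hat f+O(\epsilon^3).
$$

The ratio of its axial eigenvalue to either horizontal eigenvalue is $2h^2$. Hence (22) gives $2h^2=1+\frac{26}{21}\epsilon^2+O(\epsilon^3)$, which proves (d). ∎

**Remark 1.** With a vertical axis, the optimal guardians remain antipodal and fly level circles, one above the center and one below it. In the parametrization of [1], this is a constant vertical motion function. The half-angle of the cone tends to $\arctan\sqrt2\approx54.7^\circ$. This is the "magic angle" used to average out anisotropy in nuclear magnetic resonance [13].

**Theorem 3.** *Under Assumption 1, for every $\nu>0$, every admissible shape satisfies*

$$
\mathcal E(\zeta)\ge\mathcal E_0\max\Big\{1,\ \frac1{4n^{3/2}\nu}\Big\}.
$$

*Some admissible uniform rotation has $\mathcal E\le C_n\mathcal E_0\max\{1,\nu^{-1}\}$, where $C_n$ depends only on $n$.*

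**Proof.** Normalize $r^2=n$, so that $\mathcal E_0=n$ and $v=\sqrt{2n}\,\nu$. Lemma 1 gives $\mathcal E\ge n$.

For $t\ge\tau>0$, choose a unit vector $e\perp\zeta(t)$. Apply (9) on $[t-\tau,t]$ to $\phi(t')=e\,(1-(t-t')/\tau)^2$. The Cauchy–Schwarz inequality gives

$$
\frac1{\operatorname{tr}X(t)}\le\varphi(t)^\top P(t)^{-1}\varphi(t)\le\frac2{\tau^3}+\tau^2\int_{t-\tau}^t|\dot\zeta|^2.
$$

By Jensen's inequality, $\mathcal E\ge(2\tau^{-3}+\tau^3v^2)^{-1}$. Taking $\tau^3=\sqrt2/v$ proves the second lower bound.

For $\nu\ge\nu_n$, the upper bound follows from Theorem 2. For $\nu<\nu_n$, reduce the radius until the speed ratio equals $\nu_n$, and apply Theorem 2 at that radius. This suffices because $\mathcal E_0/\nu$ does not depend on $r$. ∎

## 4. Examples

The comparisons below are analytical, with $n=3$ and with $r$ and $v$ equal to the root-mean-square radius and speed of the shape. They use Assumption 1. They are not a re-evaluation of the simulation in [1], whose target has almost no vertical acceleration.

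**The vibrating string of [1].** Its profile is $r_h[\sin\omega t,\ \cos\omega t,\ \frac15\cos3\omega t]^\top$, so

$$
\overline{\zeta\zeta^\top}=\frac{r^2}{3}\operatorname{diag}\Big(\frac{25}{17},\frac{25}{17},\frac1{17}\Big).
$$

Jensen's inequality gives $\mathcal D\ge55.08\,\lambda/r^2$ at every speed. The cone of Theorem 1 has $\mathcal D=9(1+\lambda^2r^2/v^2)\,\lambda/r^2$.

By the convexity argument of [4, §4.1], $\mathcal E$ is at least the steady error obtained by replacing $\zeta\zeta^\top$ with its mean. Therefore

$$
\mathcal E\ge\tfrac13\big(2(17/25)^{3/4}+17^{3/4}\big)\mathcal E_0>3.28\,\mathcal E_0.
$$

The error of the optimal cone tends to $\mathcal E_0$ as $\nu\to\infty$.

**A balanced vibrating string.** The profile $\sqrt2\,[\sin s,\ \cos s,\ \cos3s]^\top$ has $\overline{\zeta\zeta^\top}=I$, so the bound of [4] cannot distinguish it from the limiting cone. It has $\overline{|u|^2}=11$. The zero-mean primitive $N_0$ of $\zeta\zeta^\top-I$ satisfies

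$$
\overline{|N_0|^2}=\tfrac12+\tfrac58+\tfrac1{72}=\tfrac{41}{36}.
$$

In the variables $(N-N_0,y)$, the averaged system of (11) is the stable linearization of the Riccati equation at its isotropic equilibrium. The periodic averaging theorem thus gives a periodic solution with $(N,y)=(N_0,0)+O(\epsilon)$. Since $\nu^2=22/(3\epsilon^2)$, Lemma 1 yields

$$
\mathcal E=\mathcal E_0\Big(1+\frac{451}{162\,\nu^2}+O(\nu^{-3})\Big).
$$

The optimal coefficient in (24) is $2$. Even after balancing, the leading excess error of the string is about 39% larger than that of the cone.

## 5. Conclusions

Under root-mean-square limits on radius and speed, a uniform rotation minimizes the excitation cost at every speed. For a target with isotropic white acceleration, a uniform rotation also exactly minimizes the error of the range-difference Kalman filter once the speed ratio exceeds a threshold. In 3D the optimal baseline then sweeps a cone, and every periodic shape with a genuine vertical vibration is strictly worse.

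The proof does not give a numerical value for the threshold. Below it, optimality for the Kalman error is established only up to a dimensional factor. Exact optimality at low speeds, anisotropic target accelerations and sampled measurements remain open.
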